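# FULL-INFORMATION GUARANTEES IN CONTEXTUAL BANDITS WITH INDEPENDENT ARMS VIA BALANCING AND AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study contextual bandits in which $K$ arms receive independent contexts from a common distribution, and the mean reward of an arm is its intercept plus a function of its context. The function is unrestricted, and an adaptive adversary may change it and the intercepts in every round. Recent work showed that choosing arms after seeing their contexts biases the data used for model selection. We determine how much such selection can hide. From $n$ rounds played by any rule, even a deterministic one, the contextual gain of any other policy can be estimated with error of order $\sqrt{\log n/n}$ for $K=2$ and $n^{-1/K}$ for $K\ge3$. No overlap between the policies is needed. We build two algorithms on this fact, neither of which knows the context distribution. With two arms, `BAL-Exp4` has regret $O(\sqrt{n(L+\log n)\log n})$ against every policy of description length $L$, simultaneously for all $L$. When the intercepts are equal, `BAL-Prod` has the corresponding guarantee on every time interval. Up to logarithms, these are the guarantees of full-information learning, and both are impossible for general contextual bandits. For $K\ge3$, the regret becomes $\widetilde O(n^{1-1/K}L^{1/K})$. Lower bounds show that the exponent $1/K$ is optimal and that the factor $\sqrt{\log n}$ is necessary for two arms.

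## 1 INTRODUCTION

A learner that observes the rewards of all actions can adapt to the complexity of its problem at almost no cost. It can compete with every policy in a countable family, on every time interval, at a price set by the description length of that policy. Bandit feedback removes both abilities. Foster et al. (2020) asked whether a contextual bandit algorithm can have regret $\sqrt{nL}$, or even $n^{1-\alpha}L^{\alpha}$ for some $\alpha>0$, against all policies of complexity $L$ at once. Marinov & Zimmert (2021) proved that it cannot. Daniely et al. (2015) ruled out guarantees on every interval, already for two arms.

We show that both abilities return when the contexts of the arms are independent draws from one distribution. At round $t$, arm $i$ has a context $x_{i,t}$ and a reward $g_{i,t}\in[0,1]$ with conditional mean

$$\mu_{i,t}+f_t(x_{i,t}),\qquad i\in[K].\tag{1}$$

The intercepts $\mu_{i,t}$ and the function $f_t$ are chosen by an adaptive adversary. We do not assume that $f_t$ is linear, smooth, or a member of any known class.

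**Motivating Example:** For each vacancy, a firm receives one applicant from each of $K$ agencies that recruit from the same pool. Performance depends on the applicant's profile through $f_t$, and on the agency's training through $\mu_{i,t}$. The firm observes performance only for the person it hires, and its hiring rule may be deterministic and badly mistaken. Can its records reveal whether another rule would pick better profiles? With two applicants per vacancy they can, at almost the usual statistical rate. An applicant whom the rule dislikes is sometimes paired with one whom it dislikes more, and this happens just often enough.

The stationary linear case of (1) was introduced by Chatterji et al. (2020). They asked whether model selection extends to nonlinear, misspecified, or adversarial rewards. Anonymous (2027) found two obstacles that arise already in the linear case.

- Selection can shrink the smallest eigenvalue of the context covariance from $1/2$ to $2^{-K}$.
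- Selection confounds the intercepts with the contextual term. This gives the algorithm of Chatterji et al. linear regret on an instance with two arms.

That work responds with uniform exploration. For nested linear models of true dimension $d$, its gap-free regret bound is $\widetilde O((K+d)\sqrt{n/K})$.

Both counterexamples have independent, identically distributed arms. We prove that in this setting the first obstacle has a precise limit and the second can be removed. Our estimator reweights the observed rewards so that the weights of each arm have mean zero, which cancels the intercepts. An inequality valid for every selection rule controls its bias and variance.

**Contributions.** The rates below are for fixed $K$.

- **Evaluation without overlap.** Under any adaptive logging rule, the contextual gain of any policy can be estimated at rate $\sqrt{\log n/n}$ for $K=2$ and $n^{-1/K}$ for $K\ge3$ (Theorem 2).
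- **Regret on every interval.** With equal intercepts, `BAL-Prod` has regret $\widetilde O(|I|^{1-1/K}L^{1/K})$ on every interval $I$ against every policy of complexity $L$ (Theorem 4).
- **Model selection for arbitrary policies.** With adversarial intercepts, `BAL-Exp4` has regret $\widetilde O(n^{1-1/K}L^{1/K})$ against all policies at once (Theorem 5). For two arms, this is the rate of an oracle that knows $L$, up to logarithms.
- **Lower bounds.** The evaluation rates are optimal up to constants. In model (1), the best exponent in the question of Foster et al. (2020) is exactly $\alpha=1/K$ (Theorem 6).

## 2 RELATED WORK

**Model selection in contextual bandits.** For general policy classes, combining base algorithms (Agarwal et al., 2017) gives regret of order $L\sqrt n$. Marinov & Zimmert (2021) describe the optimal trade-off, and our regret lower bound uses their idea of hiding the good policy among many random signs. Better rates are known for stochastic rewards that follow a linear model (Foster et al., 2019; Muthukumar & Krishnamurthy, 2022; Anonymous, 2027) or one of several given models (Krishnamurthy et al., 2021). Greedy algorithms can succeed in linear models with diverse contexts (Kannan et al., 2018; Bastani et al., 2021). Oh et al. (2021) need fewer assumptions for two arms than for more. All these improvements rely on a correct, stationary reward model. Work on random contexts with adversarial rewards (Rakhlin & Sridharan, 2016; Banihashem & Hajiaghayi, 2026) treats a single policy class.

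**Off-policy evaluation.** Importance weighting fails when the logging rule never takes an action of the target policy (Sachdeva et al., 2020), and it slows down when propensities are small (Khan & Tamer, 2010). Saito & Joachims (2022) use marginal propensities of action features and assume that these overlap. Tanaka et al. (2026) handle deterministic rankings through the randomness of clicks. We also use marginal propensities, as do Neu & Valko (2014) for random action sets, but we prove the coverage that we need. Our estimator is a balancing estimator (Kallus, 2018), regularized as in implicit exploration (Kocák et al., 2014). Its equations have the Laplacian structure of two-way fixed effects (Jochmans & Weidner, 2019).

**Selection inequalities and aggregation.** Any rule selects a context from a set $S$ with probability at least $P(S)^K$. This fact is familiar from reduced-form auctions (Border, 1991). Proposition 1 strengthens it to a weak Poincaré inequality, in the spirit of Röckner & Wang (2001), that allows an arbitrary shift for each arm. Our algorithms use Prod (Cesa-Bianchi et al., 2007), mixtures of learning rates (Koolen & van Erven, 2015), sleeping experts (Freund et al., 1997), and Exp4 (Auer et al., 2002).

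## 3 PROBLEM SETUP AND GOALS

There are $K\ge2$ arms and a known horizon $n\ge2$. At the start of round $t$, the environment chooses $\mu_t\in\mathbb R^K$ and a measurable $f_t:\mathcal X\to\mathbb R$, using the whole past. The learner then sees $\mathbf x_t=(x_{1,t},\dots,x_{K,t})$, selects $A_t$, and observes only $g_t=g_{A_t,t}\in[0,1]$. Given the past, the contexts, and the learner's randomization, the reward of arm $i$ has mean (1).

**Assumption 1 (Independent arms).** The contexts $x_{1,t},\dots,x_{K,t}$ are independent of the past and of one another, with a common distribution $P$.

Anonymous (2027) assumes independent arms with a common mean and covariance. For nonlinear rewards we need a common distribution, but $P$ is otherwise arbitrary. Independence is essential. Any contextual bandit with i.i.d. contexts has the form (1) with identically distributed but dependent arms: shuffle the arms, and give each one the shared context together with its original name.

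We write $Pv=\int v\,dP$. By shifting the intercepts we may assume $Pf_t=0$, and then $\mu_{i,t}\in[0,1]$ and $|f_t|\le1$. The symbol $\mathbb E_t$ denotes expectation given the past and $(\mu_t,f_t)$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

A *policy* $\pi$ assigns probabilities $\pi(i\mid\mathbf x)$ to the arms. Define

$$w_i^\pi(x)=\mathbb E[\pi(i\mid\mathbf x)\mid x_i=x],\qquad a_i^\pi=Pw_i^\pi,\qquad \phi^\pi=\frac1K\Big(\sum_i w_i^\pi-1\Big).$$

Under $\pi$, the pair $(A,x_A)$ has law $w_i^\pi(x)P(dx)$. Also $P\phi^\pi=0$ and $|\phi^\pi|\le1$. The expected reward of $\pi$ at round $t$ is therefore

$$V_t(\pi)=\langle a^\pi,\mu_t\rangle+KF_t(\pi),\qquad F_t(\pi)=P(\phi^\pi f_t).\tag{2}$$

We call $KF_t(\pi)$ the *contextual gain* of $\pi$. It is the advantage of $\pi$ over a rule that uses the arms with the same frequencies and ignores the contexts.

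**Definition 1 (Policy complexities).** The learner is given a countable set $\Pi$ of policies and numbers $L(\pi)$ with $\sum_{\pi}e^{-L(\pi)}\le1$.

For nested finite classes $\Pi_0\subset\Pi_1\subset\cdots$, take $L(\pi)=\log|\Pi_j|+2\log(j+2)$, where $j$ is the first level containing $\pi$. A function of policies, evaluated at a distribution over policies, denotes its average. If the learner draws its policy at round $t$ from $q_t$, its regret on an interval $I\subseteq[n]$ is

$$R_I(\pi)=\sum_{t\in I}\big[V_t(\pi)-V_t(q_t)\big],\qquad R_n(\pi)=R_{[n]}(\pi).$$

Thus $\mathbb ER_n(\pi)$ is the usual expected regret against $\pi$. The goal is to bound it in terms of $L(\pi)$ for all $\pi$ simultaneously.

Our rates are expressed through two functions on $(0,1]$:

$$\rho(z)=\begin{cases}\sqrt{z\log(e/z)},&K=2,\\ z^{1/K},&K\ge3,\end{cases}\qquad b(\gamma)=\begin{cases}\gamma\log(e/\gamma),&K=2,\\ \gamma^{1/(K-1)},&K\ge3.\end{cases}$$

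Set $\rho(z)=1$ for $z>1$. Both functions are nondecreasing, $\gamma\le b(\gamma)\le1$, and $\rho(Kz)\le2\rho(z)$. The ratio $\rho(z)/\sqrt z$ is nonincreasing, so $\rho$ is subadditive and $\rho(z)\ge\sqrt z$ on $(0,1]$. For $z\le1$, the choice $\gamma(z)=z/\rho(z)$ satisfies

$$z\le\gamma(z)\le1,\qquad b(\gamma(z))\le\rho(z)=z/\gamma(z).\tag{3}$$

## 4 WHY ADAPTIVELY SELECTED DATA SUFFICE

Suppose that a function of the context looks, on the selected data, like a constant for each arm. Its effect could then be mistaken for intercepts. Our first result says that such a function must be nearly constant under $P$. The proof is in Appendix A.

**Proposition 1.** *For every policy $\sigma$, measurable $v:\mathcal X\to[-1,1]$, vector $\nu\in\mathbb R^K$, and $\gamma\in(0,1]$,*

$$P|v-Pv|\le\frac1{4\gamma}\sum_iP\big(w_i^\sigma(v-\nu_i)^2\big)+128\,b(\gamma).$$

We turn this inequality into an estimator. Fix a logging policy $\sigma$, a target $\pi$, and $\gamma\in(0,1]$. Write $w_i=w_i^\sigma$ and $\phi=\phi^\pi$. For $\lambda\in[-1/\gamma,1/\gamma]^K$, put

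$$u(x)=\frac{\phi(x)+\sum_iw_i(x)\lambda_i}{\gamma+\sum_iw_i(x)},\qquad h_i=u-\lambda_i,\tag{4}$$

and choose $\lambda$ to satisfy the *balance equations*

$$P(w_ih_i)=0,\qquad i\in[K].\tag{5}$$

Such a $\lambda$ exists. Since $|u|\le1/\gamma$, the map $\lambda\mapsto(P(w_iu)/Pw_i)_i$, with $0/0=0$, sends the cube into itself. It is a contraction in the maximum norm with factor at most $K/(K+\gamma)$, and we take its fixed point.

The *balanced estimate* of $F_t(\pi)$ is

$$Z_t=g_t\,h_{A_t}(x_{A_t,t}).$$

By (4), $\sum_iw_ih_i=\phi-\gamma u$. Together with (5), this gives $\mathbb E_tZ_t=F_t(\pi)-\gamma P(uf_t)$. The intercepts have cancelled. Proposition 1, applied to $v=\gamma u$, bounds both the remaining bias and the variance.

**Theorem 2 (Evaluation without overlap).** *Let round $t$ be played by any policy $\sigma_t$ determined by the past. Fix a target $\pi$ and $\delta\in(0,1)$ with $z=\log(2/\delta)/n\le1$. Let $Z_t$ be the balanced estimate for $(\sigma_t,\pi,\gamma(z))$. Under Assumption 1, with probability at least $1-\delta$,*

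$$\Big|\frac1n\sum_{t=1}^n\big(Z_t-F_t(\pi)\big)\Big|\le C\rho(z).$$

The proof is in Appendix B. The other term of (2) cannot be estimated in this generality, because the logging rule may never use some arm. With two arms, the intercepts are thus the only part of the problem that calls for deliberate exploration.

## 5 ALGORITHMS

From now on $P$ is unknown. Fix $\delta\in(0,1)$ and define

$$D(\pi)=L(\pi)+3K\log(3n/\delta),\qquad \rho_t(\pi)=\rho(D(\pi)/t),\qquad \Gamma=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}.$$

At round $t$, let $m=\lfloor(t-1)/2\rfloor$. Write $\mathbf x_s^{i\leftarrow x}$ for $\mathbf x_s$ with its $i$th entry replaced by $x$, and set

$$\widehat w_i^\pi(x)=\frac1m\sum_{s\le m}\pi(i\mid\mathbf x_s^{i\leftarrow x}),\qquad \widehat\phi^\pi=\frac1K\Big(\sum_i\widehat w_i^\pi-1\Big),\qquad \widehat a_t^\pi=\frac1m\sum_{s\le m}\pi(\cdot\mid\mathbf x_s).$$

Let $\widehat P$ be the empirical distribution of $x_{1,m+1},\dots,x_{1,2m}$. If $m=0$, let $\widehat a_t^\pi$ be uniform.

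Suppose that round $t$ is played by $\sigma\in\Pi$. For $\pi\in\Pi$ and $\gamma\in\Gamma$, define $Z_t^\gamma(\pi)$ as follows. Put $\xi=(D(\sigma)+D(\pi))/t$. If $K\xi>1$, set $Z_t^\gamma(\pi)=0$. Otherwise, use the balanced estimate with

$$\widehat w^\sigma,\quad\widehat\phi^\pi,\quad\widehat P,\quad\gamma'=\max\{\gamma,\gamma(K\xi)\}$$

in place of $w,\phi,P,\gamma$.

**Proposition 3.** *There is a universal $C_1\ge1$ such that, with probability at least $1-\delta$, the following holds for all $t\le n$, $\sigma,\pi\in\Pi$, $\gamma\in\Gamma$, and all choices of $(\mu_t,f_t)$. If round $t$ is played by $\sigma$, then*

$$\big|\mathbb E_tZ_t^\gamma(\pi)-F_t(\pi)\big|+\gamma\,\mathbb E_tZ_t^\gamma(\pi)^2\le C_1\big[b(\gamma)+\rho_t(\pi)+\rho_t(\sigma)\big].\tag{6}$$

*On the same event, $\|\widehat a_t^\pi-a^\pi\|_1\le C_1K\rho_t(\pi)$. The bound $|Z_t^\gamma(\pi)|\le2/\gamma$ always holds.*

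The proof is in Appendix C. The term $\rho_t(\sigma)$ needs care: playing a complex policy degrades the estimates for simple ones. Both algorithms charge each policy for this effect.

### 5.1 BAL-PROD: LEARNING FROM ANY POLICY'S DATA

`BAL-Prod` recommends a distribution $p_t$ over policies. The policy actually played may be drawn from another distribution $q_t$. The algorithm accepts penalties $\kappa_t:\Pi\to[0,11C_1]$ that are known before round $t$.

> **Algorithm 1: `BAL-Prod`**
>
> **Input:** policies $\Pi$, complexities $L$, confidence $\delta$, penalties $\kappa_t$.
>
> Set $W_1(\pi,\gamma,s)=e^{-L(\pi)}/(n|\Gamma|)$ for all $(\pi,\gamma,s)\in\Pi\times\Gamma\times[n]$. For $t=1,\dots,n$:
>
> 1. Recommend $p_t(\pi)\propto\sum_{\gamma\in\Gamma}\sum_{s\le t}\gamma\,W_t(\pi,\gamma,s)$.
> 2. Observe $q_t$, a policy $\sigma_t\sim q_t$ drawn before the contexts arrive, and the round played by $\sigma_t$.
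> 3. Set $\beta_t(\pi,\gamma)=C_1[2b(\gamma)+\rho_t(\pi)+\rho_t(p_t)+2\rho_t(q_t)]$.
> 4. Set $Y_t(\pi,\gamma)=Z_t^\gamma(\pi)-Z_t^\gamma(p_t)-\kappa_t(\pi)+\kappa_t(p_t)-\beta_t(\pi,\gamma)$.
> 5. For $s\le t$, set $W_{t+1}(\pi,\gamma,s)=W_t(\pi,\gamma,s)\big(1+\gamma Y_t(\pi,\gamma)/(42C_1)\big)$. Leave the other weights unchanged.

When the intercepts are equal, the learner can follow these recommendations. The next theorem is proved in Appendix D.

**Theorem 4 (Regret guarantee of `BAL-Prod`).** *Suppose that Assumption 1 holds and $\mu_{1,t}=\dots=\mu_{K,t}$ for every $t$. Run `BAL-Prod` with $q_t=p_t$ and $\kappa_t=9C_1\rho_t$. With probability at least $1-3\delta$, for every $\pi\in\Pi$ and every interval $I\subseteq[n]$,*

$$R_I(\pi)\le CK\,|I|\,\rho\big(D(\pi)/|I|\big).$$

**Remark 1 (Switching).** Consider a comparator that uses $\pi_1,\dots,\pi_S$ on consecutive intervals. For two arms, summing the bounds gives regret $O\big(\sqrt{n\log n\sum_jD(\pi_j)}\big)$. The learner needs to know neither $S$ nor the complexities of the comparator's policies.

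### 5.2 BAL-EXP4: MODEL SELECTION WITH INTERCEPTS

With arbitrary intercepts, model (1) contains the adversarial multi-armed bandit. Guarantees on every interval are then impossible (Daniely et al., 2015), but model selection remains possible.

By (2), the intercepts do not affect comparisons between policies with the same arm frequencies. We therefore run one copy of `BAL-Prod` for each frequency vector in

$$\mathcal A=\Big\{a\in\{0,1/n,\dots,1\}^K:\sum_ia_i=1\Big\},$$

and combine the copies with Exp4. Combining bandit algorithms is usually difficult because an algorithm that is rarely followed stops learning. Here every copy learns from every round, whichever policy is played.

> **Algorithm 2: `BAL-Exp4`**
>
> **Input:** policies $\Pi$, complexities $L$.
>
> Set $\delta=1/n$ and $\eta=\sqrt{K\log(n+1)/n}$. Let $Q_1$ be uniform on $\mathcal A$. For each $a\in\mathcal A$, start `BAL-Prod` with penalties $\kappa_t^a(\pi)=\|\widehat a_t^\pi-a\|_1/K+10C_1\rho_t(\pi)$. For $t=1,\dots,n$:
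>
> 1. Obtain the recommendations $p_t^a$ and set $q_t=\sum_aQ_t(a)p_t^a$.
> 2. Draw $\sigma_t\sim q_t$, play it, and pass the round to every copy.
> 3. Set $y_t(a)=\dfrac{p_t^a(A_t\mid\mathbf x_t)}{q_t(A_t\mid\mathbf x_t)}\cdot\dfrac{1-g_t}{K}+6C_1\rho_t(p_t^a)$.
> 4. Set $Q_{t+1}(a)\propto Q_t(a)e^{-\eta y_t(a)}$.

Here $q_t(i\mid\mathbf x)=\sum_\pi q_t(\pi)\pi(i\mid\mathbf x)$, and likewise for $p_t^a$. The next theorem is proved in Appendix E.

**Theorem 5 (Regret guarantee of `BAL-Exp4`).** *Under Assumption 1, for every adaptive environment and every $\pi\in\Pi$,*

$$\mathbb ER_n(\pi)\le CKn\,\rho\Big(\frac{L(\pi)+K\log n}{n}\Big).$$

*In particular,*

$$\mathbb ER_n(\pi)\le\begin{cases}C\sqrt{n\,(L(\pi)+\log n)\log n},&K=2,\\[2pt] CK\,n^{1-1/K}(L(\pi)+\log n)^{1/K},&K\ge3.\end{cases}$$

**Remark 2 (Nested linear models).** Consider the nested subspaces of Anonymous (2027), with identically distributed arms and bounded rewards. At each level, take the greedy policies of a $1/n$-net of intercepts and parameters. If the true subspace has dimension $d$, one of these policies has complexity $O((K+d)\log n)$ and loses $O(1/n)$ per round against the best arm. For two arms, Theorem 5 gives regret $O(\sqrt{(1+d)n}\log n)$, compared with the earlier gap-free bound $\widetilde O((1+d)\sqrt n)$. The bound involves no subspace gap, eigenvalue, or ambient dimension.

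## 6 LOWER BOUNDS

The function $\rho$ is intrinsic to the problem. Both bounds below hold with equal intercepts, Bernoulli rewards, and a known $P$. The proof is in Appendix F.

**Theorem 6 (Lower bounds).** *There are universal $c,C>0$ such that the following hold for every $K\ge2$.*

*(a) Let $\delta\le1/10$ and $z=\log(2/\delta)/n\le1$. There are a distribution $P$, a fixed logging policy, and a target $\pi$ such that every estimator of the contextual gain of $\pi$ has error at least $c\rho(z)$ with probability greater than $\delta$ on some stationary instance.*

*(b) Let $m\le n$ and $C\log(Km)\le L\le cm$. There are a distribution $P$ and policies $\pi_0,\dots,\pi_M$, with $M\le e^L$, that have the following property. If an algorithm satisfies $\mathbb ER_n(\pi_0)\le L\lfloor n/m\rfloor$ on all stationary instances, then*

$$\mathbb ER_I(\pi_k)\ge c\,m\,\rho(L/m)$$

*for some instance, some $k$, and some interval $I$ of length $m$. If $m=n$, this instance is stationary.*

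**Remark 3 (Interpretation of the lower bounds).** Fix $K$. Part (a) matches Theorem 2. Part (b) has three consequences.

- Any algorithm with regret at most $n^{1-\epsilon}$ against $\pi_0$ meets the hypothesis for all $m\le n^\epsilon$. On these intervals, Theorem 4 is optimal up to constants once $L\ge C\log n$.
- Suppose an algorithm has regret $\widetilde O(n^{1-\alpha}(1+L)^\alpha)$ for all $L$. Apply part (b) with $m=n$ and $L=n^{1-\alpha}\operatorname{polylog}n$. Then $n^{1-\alpha/K}=\widetilde O(n^{1-\alpha^2})$, so $\alpha\le1/K$. Theorem 5 attains this exponent.
- For $K=2$, take $m=n$ and $L=n^{2/3}$. Regret at most $n^{2/3}$ against $\pi_0$ forces regret $\Omega(\sqrt{nL\log n})$ against some $\pi_k$. The factor $\sqrt{\log n}$ in Theorem 5 cannot be removed.

## 7 LIMITATIONS

We require identically distributed arms and bounded rewards. Theorem 2 also uses knowledge of $P$ and of the logging rules, although the algorithms do not need $P$. The algorithms keep weights over all policies and are not computationally efficient in general.

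The upper and lower bounds differ by a factor of $K$. For $K\ge3$, Theorem 5 is optimal among bounds of the form $n^{1-\alpha}L^\alpha$, but the known bound $L\sqrt n$ is smaller for simple policies. In particular, we do not settle whether $\widetilde O(\sqrt{(K+d)n})$ is attainable for nested linear models with more than two arms.

## 8 CONCLUSION

When arms are independent draws from one distribution, a selection rule can hide only a limited amount of information, even with unknown and changing intercepts. We identified this amount and gave an estimator that recovers the rest. With two arms, policy comparison and model selection have their full-information rates up to logarithms, for arbitrary policies and adversarial rewards. With more arms, the exponent $1/2$ is replaced by $1/K$.

## A PROOF OF PROPOSITION 1

Let $v_0$ be a median of $v$, and put $S(s)=P(|v-v_0|>s)$. For every $i$ and $s>0$,

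$$P(|v-\nu_i|>s/2)\ge S(s)/2.$$

Indeed, if $|\nu_i-v_0|\le s/2$, the event on the left contains $\{|v-v_0|>s\}$. Otherwise it contains $\{v\le v_0\}$ or $\{v\ge v_0\}$, and so has probability at least $1/2$.

Let $\mathcal E=\sum_iP(w_i^\sigma(v-\nu_i)^2)=\mathbb E(v(x_A)-\nu_A)^2$. The policy must select some arm, so independence gives

$$\mathcal E\ge\mathbb E\min_i(v(x_i)-\nu_i)^2=\int_0^\infty\frac s2\prod_iP(|v-\nu_i|>s/2)\,ds\ge\frac12\int_0^2s\Big(\frac{S(s)}2\Big)^Kds.$$

For each $s$, either $S(s)\le s(S(s)/2)^K/(16\gamma)$ or $(S(s)/2)^{K-1}<32\gamma/s$. Hence

$$P|v-v_0|=\int_0^2S(s)\,ds\le\frac{\mathcal E}{8\gamma}+\int_0^2\min\Big\{1,\,2\Big(\frac{32\gamma}s\Big)^{1/(K-1)}\Big\}ds.$$

For $K=2$, splitting at $s=2\gamma$ bounds the last integral by $2\gamma+64\gamma\log(1/\gamma)\le64b(\gamma)$. For $K\ge3$, we have $\int_0^2s^{-1/(K-1)}ds\le4$, so the last integral is at most $8\sqrt{32}\,b(\gamma)\le64b(\gamma)$. Finally, $P|v-Pv|\le2P|v-v_0|$. $\square$

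## B PROOF OF THEOREM 2

The following lemma allows errors in (4) and (5), so that it also applies when $P$ is estimated.

**Lemma 1 (Approximate balance).** *Let $w_i=w_i^\sigma$, $\phi=\phi^\pi$, and $\gamma\in(0,1]$. Let $u$ be any measurable function and $\lambda$ any vector with $|u|,|\lambda_i|\le1/\gamma$. Put $h_i=u-\lambda_i$ and*

$$E=\sum_iP(w_ih_i^2),\qquad r=\sum_iw_ih_i+\gamma u-\phi,\qquad \Delta=P|r|+\sum_i|P(w_ih_i)|.$$

*Suppose that $\Delta\le\gamma E/4+\epsilon$. If round $t$ is played by $\sigma$, then $Z=g_th_{A_t}(x_{A_t,t})$ satisfies*

$$\max\big\{|\mathbb E_tZ-F_t(\pi)|,\ \gamma\,\mathbb E_tZ^2\big\}\le512\,b(\gamma)+8\epsilon.$$

*Proof.* Put $v=\gamma u$, so $|v|\le1$. Expanding one factor $h_i=u-\lambda_i$ in $E$ gives

$$\gamma E=P\big(v(\phi-v+r)\big)-\gamma\sum_i\lambda_iP(w_ih_i)\le P|v|+\Delta.$$

Integrating the definition of $r$ and using $P\phi=0$ gives $|Pv|\le\Delta$. Proposition 1 with $\nu=\gamma\lambda$ therefore yields

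$$P|v|\le\Delta+\gamma E/4+128b(\gamma).$$

These two bounds and the hypothesis give $\gamma E\le\frac34\gamma E+2\epsilon+128b(\gamma)$. Consequently,

$$\gamma E\le512b(\gamma)+8\epsilon,\qquad\Delta\le128b(\gamma)+3\epsilon,\qquad P|v|\le384b(\gamma)+5\epsilon.$$

The second-moment bound follows from $\mathbb E_tZ^2\le E$. For the mean,

$$\mathbb E_tZ=\sum_i\mu_{i,t}P(w_ih_i)+P\big(f_t(\phi-v+r)\big).$$

This differs from $P(f_t\phi)$ by at most $\Delta+P|v|$. $\square$

*Proof of Theorem 2.* The balanced estimate has $\Delta=0$, so Lemma 1 applies with $\epsilon=0$. Let $\gamma=\gamma(z)$ and $\eta=\gamma/2$. Then $|\eta Z_t|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E_te^{\pm\eta Z_t}\le\exp\big(\pm\eta\,\mathbb E_tZ_t+\eta^2\mathbb E_tZ_t^2\big).$$

Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-\delta$,

$$\Big|\sum_t(Z_t-\mathbb E_tZ_t)\Big|\le\eta\sum_t\mathbb E_tZ_t^2+\frac{nz}\eta\le256nb(\gamma)+\frac{2nz}\gamma.$$

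Add the total bias, which is at most $512nb(\gamma)$, and use (3). $\square$

## C PROOF OF PROPOSITION 3

Fix $t,\sigma,\pi,\gamma$. The bound $|Z_t^\gamma(\pi)|\le2/\gamma'\le2/\gamma$ holds by construction. Also,

$$\rho(K\xi)\le2\rho_t(\sigma)+2\rho_t(\pi).\tag{7}$$

If $K\xi>1$, the estimate is zero and its bias is at most $1=\rho(K\xi)$, so (6) holds. Assume $K\xi\le1$. Then $m\ge t/4$ and $\xi\ge1/n$. Write $y=t\xi=D(\sigma)+D(\pi)$.

**Errors in the propensities.** For fixed $x$, the estimate $\widehat w_i^\sigma(x)$ averages $m$ independent variables in $[0,1]$ with mean $w_i^\sigma(x)$. By Lemma 3,

$$|\widehat w_i^\sigma(x)-w_i^\sigma(x)|\le C\big(\sqrt{w_i^\sigma(x)\xi}+\xi\big)\tag{8}$$

except with probability $2e^{-y}$. The same holds for $\pi$. Let $N$ be the set of $x$ at which any of these $2K$ bounds fails. By Fubini's theorem and Markov's inequality, $P(N)\le1/n\le\xi$ except with probability $4Kne^{-y}$.

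Work on this event and drop the superscript $\sigma$. For any $\lambda\in[-1/\gamma',1/\gamma']^K$, define $u$ and $h_i$ by (4) using $\widehat w,\widehat\phi^\pi,\gamma'$. Put $E_i=P(w_ih_i^2)$. By (8) and the Cauchy–Schwarz inequality,

$$P|\widehat\phi^\pi-\phi^\pi|\le C\sqrt\xi,\qquad P\big(|\widehat w_i-w_i|\,|h_i|\big)\le C\big(\sqrt{\xi E_i}+\xi/\gamma'\big).\tag{9}$$

Outside $N$ we have $\widehat w_i^2\le\widehat w_i\le C(w_i+\xi)$. Hence $P(\widehat w_i^2h_i^2)\le C(E_i+\xi/\gamma'^2)$.

**Errors in the balance equations.** Condition on the contexts of the first $m$ rounds, which are independent of $\widehat P$. Apply Lemma 3 to $\widehat w_ih_i$ for each $i$ and each $\lambda$ in a grid of spacing $1/(n\gamma')$. Except with probability $2K(2n+1)^Ke^{-y}$,

$$|(P-\widehat P)(\widehat w_ih_i)|\le C\big(\sqrt{\xi E_i}+\xi/\gamma'\big).\tag{10}$$

The map $\lambda\mapsto h_i$ is $2$-Lipschitz in the maximum norm. Rounding $\lambda$ to the grid therefore changes $h_i$ and $\sqrt{E_i}$ by at most $2\xi/\gamma'$. So (10) holds, with a larger constant, for every $\lambda$ in the cube.

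**Applying Lemma 1.** The chosen $\lambda$ satisfies $\widehat P(\widehat w_ih_i)=0$, and the identity $\sum_i\widehat w_ih_i+\gamma'u=\widehat\phi^\pi$ holds everywhere. With $E=\sum_iE_i$, the bounds (9) and (10) give

$$\Delta\le C\big(\sqrt{K\xi E}+K\xi/\gamma'+\sqrt\xi\big)\le\gamma'E/4+C\big(K\xi/\gamma'+\sqrt\xi\big)\le\gamma'E/4+C\rho(K\xi).$$

The last step uses $\gamma'\ge\gamma(K\xi)$. By (3), we also have $b(\gamma')\le b(\gamma)+\rho(K\xi)$. Lemma 1 with parameter $\gamma'$, together with (7) and $\gamma\le\gamma'$, proves (6). The events used do not involve $(\mu_t,f_t)$, so (6) holds for all their values.

**Arm frequencies and union bound.** If $D(\pi)\le t$, Lemma 3 gives $\|\widehat a_t^\pi-a^\pi\|_1\le CK\sqrt{D(\pi)/t}\le CK\rho_t(\pi)$ except with probability $2Ke^{-D(\pi)}$. Otherwise $\rho_t(\pi)=1$ and the bound is immediate.

Since $\sum_\pi e^{-L(\pi)}\le1$ and $|\Gamma|\le n$, the total failure probability is at most

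$$6Kn^2(2n+1)^K\Big(\frac\delta{3n}\Big)^{6K}+2Kn\Big(\frac\delta{3n}\Big)^{3K}\le\delta.\qquad\square$$

## D PROOF OF THEOREM 4

We first analyze `BAL-Prod` when the played distributions are arbitrary. Put $U_t=F_t-\kappa_t$.

**Lemma 2 (Learning from another policy's data).** *Let each $q_t$ be any distribution on $\Pi$ determined by the past. With probability at least $1-3\delta$, the event of Proposition 3 holds and, for all $\pi\in\Pi$ and all intervals $I$,*

$$\sum_{t\in I}\big[U_t(\pi)-U_t(p_t)\big]\le C|I|\,\rho\Big(\frac{D(\pi)}{|I|}\Big)+\sum_{t\in I}\big[3C_1\rho_t(p_t)+6C_1\rho_t(q_t)\big].$$

*Proof.* The events used for round $t$ in Appendix C depend only on earlier contexts. We stop all processes below just before the first round at which one of them fails.

Fix $(\pi,\gamma)$. Abbreviate $Y_t=Y_t(\pi,\gamma)$ and $\beta_t=\beta_t(\pi,\gamma)$, and let $\eta=\gamma/(42C_1)$. Average (6) over $\sigma_t\sim q_t$. By Jensen's inequality, the result also holds with $p_t$ in place of $\pi$. The two right sides sum to $\beta_t$, so

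$$U_t(\pi)-U_t(p_t)-2\beta_t\le\mathbb E_tY_t\le U_t(\pi)-U_t(p_t).\tag{11}$$

The last three terms in the definition of $Y_t$ sum to at most $17C_1$ in absolute value. Therefore

$$|\eta Y_t|\le\tfrac12,\qquad 2\eta\,\mathbb E_tY_t^2\le\frac{3\beta_t+3\gamma(17C_1)^2}{21C_1}\le\beta_t+42C_1\gamma.\tag{12}$$

The definition of $p_t$ gives

$$\sum_{\pi,\gamma}\sum_{s\le t}\gamma W_t(\pi,\gamma,s)\big[U_t(\pi)-U_t(p_t)\big]=0.$$

By the upper bound in (11), the total weight is thus a nonnegative supermartingale. It starts at most at $1$. By Lemma 4, with probability at least $1-\delta$ it never exceeds $1/\delta$.

For a triple $j=(\pi,\gamma,s)$, define

$$M_t(j)=\prod_{\tau=s}^t\frac{\exp\big(\eta\,\mathbb E_\tau Y_\tau-2\eta^2\mathbb E_\tau Y_\tau^2\big)}{1+\eta Y_\tau}.$$

Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, this is a supermartingale. With probability at least $1-\delta$, the sum $\sum_jW_1(j)M_t(j)$ also never exceeds $1/\delta$.

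Intersect these two events with that of Proposition 3. For $I=\{s,\dots,t'\}$, multiply the bounds $W_{t'+1}(j)\le1/\delta$ and $W_1(j)M_{t'}(j)\le1/\delta$. The factors $1+\eta Y_\tau$ cancel, leaving

$$\sum_{t\in I}\big(\mathbb E_tY_t-2\eta\,\mathbb E_tY_t^2\big)\le\frac2\eta\log\frac1{\delta W_1(j)}\le\frac{2D(\pi)}\eta.$$

By (11) and (12),

$$\sum_{t\in I}\big[U_t(\pi)-U_t(p_t)\big]\le\frac{84C_1D(\pi)}\gamma+42C_1\gamma|I|+3\sum_{t\in I}\beta_t.\tag{13}$$

Let $z=D(\pi)/|I|$. If $z>1$, the lemma holds because $U_t$ is bounded. Otherwise, choose $\gamma\in\Gamma$ between $\gamma(z)/2$ and $\gamma(z)$. By (3), $D(\pi)/\gamma\le2|I|\rho(z)$ and $\gamma\le b(\gamma)\le\rho(z)$. Since $\rho(z)/\sqrt z$ is nonincreasing, every interval also satisfies

$$\sum_{t\in I}\rho_t(\pi)\le\sum_{t=1}^{|I|}\rho\Big(\frac{D(\pi)}t\Big)\le\rho(z)\sum_{t=1}^{|I|}\sqrt{|I|/t}\le2|I|\rho(z).\tag{14}$$

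Substituting these bounds and the definition of $\beta_t$ into (13) proves the lemma. $\square$

*Proof of Theorem 4.* Take $q_t=p_t$ and $\kappa_t=9C_1\rho_t$ in Lemma 2. The terms $9C_1\rho_t(p_t)$ on the two sides cancel. With equal intercepts, (2) gives

$$\frac{R_I(\pi)}K=\sum_{t\in I}\big[F_t(\pi)-F_t(p_t)\big]\le C|I|\rho\Big(\frac{D(\pi)}{|I|}\Big)+9C_1\sum_{t\in I}\rho_t(\pi).$$

Now apply (14). $\square$

## E PROOF OF THEOREM 5

Fix $\pi$ and write $B=n\rho(D(\pi)/n)$. We may assume $D(\pi)\le n$, since otherwise $R_n(\pi)\le n=B$. Choose $a\in\mathcal A$ with $\|a-a^\pi\|_1\le K/n$. The penalties of copy $a$ lie in $[0,11C_1]$, so Lemma 2 applies to $U_t^a=F_t-\kappa_t^a$.

**Copy $a$ competes with $\pi$.** Work on the event of Lemma 2 for this copy. By (2) and the frequency bound in Proposition 3, every $\pi'\in\Pi$ satisfies

$$\frac{V_t(\pi')-\langle a,\mu_t\rangle}K\ge F_t(\pi')-\frac{\|\widehat a_t^{\pi'}-a\|_1}K-C_1\rho_t(\pi')=U_t^a(\pi')+9C_1\rho_t(\pi').$$

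For the comparator, the choice of $a$ gives

$$\frac{V_t(\pi)-\langle a,\mu_t\rangle}K\le F_t(\pi)+\frac1n\le U_t^a(\pi)+11C_1\rho_t(\pi)+\frac2n.$$

Average the first inequality over $\pi'\sim p_t^a$ and subtract it from the second. Lemma 2 and (14) then give

$$\sum_t\Big[\frac{V_t(\pi)-V_t(p_t^a)}K-6C_1\big(\rho_t(q_t)-\rho_t(p_t^a)\big)\Big]\le CB.\tag{15}$$

The event fails with probability at most $3/n$, and the left side is always at most $7C_1n$. So (15) also holds in expectation, with a larger constant.

**The learner competes with copy $a$.** The losses $y_t$ are nonnegative, and every $a'\in\mathcal A$ satisfies

$$\mathbb E_ty_t(a')=\frac{1-V_t(p_t^{a'})}K+6C_1\rho_t(p_t^{a'}).$$

Moreover,

$$\mathbb E_t\sum_{a'}Q_t(a')\Big(\frac{p_t^{a'}(A_t\mid\mathbf x_t)}{q_t(A_t\mid\mathbf x_t)}\Big)^2\le\mathbb E_t\frac1{q_t(A_t\mid\mathbf x_t)}\le K,$$

so $\mathbb E_t\sum_{a'}Q_t(a')y_t(a')^2\le C$. Since $|\mathcal A|\le(n+1)^K$, Lemma 5 yields

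$$\mathbb E\sum_t\Big[\frac{V_t(p_t^a)-V_t(q_t)}K+6C_1\big(\rho_t(q_t)-\rho_t(p_t^a)\big)\Big]\le C\sqrt{nK\log(n+1)}\le CB.\tag{16}$$

Adding (15) and (16) cancels the penalties and gives $\mathbb ER_n(\pi)\le CKB$. Finally, $\delta=1/n$ implies $D(\pi)\le C(L(\pi)+K\log n)$. The simplified bound for $K\ge3$ uses $K^{1/K}\le2$. $\square$

## F PROOF OF THEOREM 6

Let $\omega_1,\dots,\omega_K$ be independent and uniform on $[0,1]$. For each $z\in(0,1]$, there is a nonincreasing $\psi:[0,1]\to[0,1]$ with

$$\mathbb E\min_i\psi(\omega_i)^2=z,\qquad\bar\psi:=\int_0^1\psi\ge\rho(z)/2.\tag{17}$$

For $K\ge3$, take $\psi(\omega)=\mathbf 1\{\omega\le z^{1/K}\}$. For $K=2$, take $\psi(\omega)=\min\{1,\epsilon/\omega\}$, where $\epsilon\in(0,1]$ solves $\epsilon^2\log(e/\epsilon^2)=z$. Then $\int_0^12\omega\psi(\omega)^2d\omega=z$. Since $\epsilon^2\le z$,

$$\bar\psi=\epsilon\log(e/\epsilon)\ge\tfrac12\epsilon\log(e/\epsilon^2)=\tfrac12\sqrt{z\log(e/\epsilon^2)}\ge\rho(z)/2.$$

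A context is $x=(\omega,s_1,\dots,s_M)$, where $\omega$ is uniform and the $s_k$ are independent uniform signs. We write $\psi(x)=\psi(\omega)$. Let $\pi_0$ select the arm with the largest $\omega$, which has the smallest $\psi$.

**Part (a).** Take $M=1$ and log with $\pi_0$. Let $\pi$ maximize $X=s_1\psi$ over the arms. Consider the two instances with mean rewards $1/2$ and $1/2+X/4$. The contextual gain of $\pi$ is zero in the first. In the second, it is at least

$$\tfrac14\mathbb E\max\{X_1,X_2\}=\tfrac18\mathbb E|X_1-X_2|\ge\tfrac18\mathbb E|X_1|\ge\rho(z)/16.$$

We have $D_{\rm KL}(\mathrm{Ber}(1/2+y)\,\|\,\mathrm{Ber}(1/2))\le4y^2$. By (17), the divergence of the second law of the data from the first is at most $nz/4$. By Lemma 6, any estimator has error at least $\rho(z)/32$ on one of the instances with probability at least

$$\tfrac14e^{-nz/4}=\tfrac14(\delta/2)^{1/4}>\delta.$$

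**Part (b): the instances.** Take $z=L/m$, $M=\lfloor e^L\rfloor$, and $\theta=1/4000$. Define mean rewards

$$r_0=\tfrac12-\theta\psi,\qquad r_k=r_0+4\theta s_k\psi\quad(1\le k\le M).$$

The policy $\pi_0$ maximizes $r_0$. Let $\pi_k$ maximize $r_k$.

Instance $0$ uses $r_0$ in all rounds. Its regret against $\pi_0$ is nonnegative in each round. So one of $\lfloor n/m\rfloor$ disjoint intervals of length $m$, say $I$, has $\mathbb E_0R_I(\pi_0)\le L$. Instance $k$ uses $r_k$ on $I$ and $r_0$ elsewhere. In the rest of this proof, $\mathbb P_k$ and $\mathbb E_k$ refer to instance $k$.

Put $H_t=\psi(x_{A_t,t})$ and $H_t^*=\min_i\psi(x_{i,t})$. Then $\mathbb E_0\sum_{t\in I}(H_t-H_t^*)\le L/\theta$. Using (17) and $H_t^2-H_t^{*2}\le2(H_t-H_t^*)$, we get

$$\mathbb E_0\sum_{t\in I}H_t^2\le\frac{3L}\theta,\qquad\mathbb E_0\sum_{t\in I}H_t\le m\sqrt z+\frac L\theta.$$

Let $\mathcal G$ be the event that both sums are at most eight times these bounds. Markov's inequality gives $\mathbb P_0(\mathcal G)\ge3/4$.

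**Change of measure.** Under $\mathbb P_0$, the likelihood ratio of instance $k$ for the reward of round $t\in I$ is

$$1+4\theta\,s_k(x_{A_t,t})H_t\zeta_t,\qquad\zeta_t=\frac{g_t-r_0}{r_0(1-r_0)},$$

where $r_0$ is evaluated at the selected context. Given everything before the reward, $\zeta_t$ has mean zero and second moment at most $5$.

Let $T_{k,t}$ be the product of these factors over the rounds $\tau\in I$, $\tau\le t$, at which the running sum of $H^2$ on $I$, including round $\tau$, is at most $24L/\theta$. Whether a round is included is known before its reward is drawn. Hence $T_{k,t}$ is a martingale of mean one. Each included factor has conditional second moment at most $\exp(80\theta^2H_\tau^2)$, so

$$\mathbb E_0T_{k,t}^2\le\exp(80\theta^2\cdot24L/\theta)\le e^{L/2}.$$

Let $\overline T_t=M^{-1}\sum_kT_{k,t}$. To bound an increment, replace the selected arm by a sum over all arms, and use that the fresh signs are independent:

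$$\mathbb E_0(\overline T_t-\overline T_{t-1})^2\le80\theta^2\sum_{i=1}^K\mathbb E_0\Big(\frac1M\sum_kT_{k,t-1}s_k(x_{i,t})\Big)^2\le\frac{Ke^{L/2}}M.$$

Martingale increments are orthogonal, so $\operatorname{Var}_0(\overline T_n)\le mKe^{L/2}/M\le1/16$, because $L\ge C\log(Km)$. On $\mathcal G$ every round of $I$ is included, and $T_{k,n}$ is the full likelihood ratio. Therefore

$$\frac1M\sum_{k=1}^M\mathbb P_k(\mathcal G)=\mathbb E_0[\overline T_n\mathbf 1_{\mathcal G}]\ge\frac34-\frac14.$$

Fix $k$ with $\mathbb P_k(\mathcal G)\ge1/2$.

**Regret on instance $k$.** Write $r_k=1/2+\theta X$, where now $X=(4s_k-1)\psi$. For two independent contexts, averaging over the sign in $X_1$ gives $\mathbb E|X_1-X_2|\ge4\bar\psi$. Thus

$$\mathbb E\max\{X_1,X_2\}=-\bar\psi+\tfrac12\mathbb E|X_1-X_2|\ge\bar\psi,\qquad\mathbb E\max\{X_1,X_2\}^2\le2\,\mathbb EX^2\le34\bar\psi.$$

By Chebyshev's inequality, $\sum_{t\in I}\max_iX(x_{i,t})\ge m\bar\psi/2$ except with probability at most $136/(m\bar\psi)\le272/L\le1/4$.

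The selected arm satisfies $X(x_{A_t,t})\le3H_t$. Hence, with $\mathbb P_k$-probability at least $1/4$,

$$\sum_{t\in I}\Big[\max_ir_k(x_{i,t})-r_k(x_{A_t,t})\Big]\ge\theta m\Big(\frac{\rho(z)}4-24\sqrt z-\frac{24z}\theta\Big)\ge\frac{\theta m\rho(z)}8.$$

The last step holds for $z\le c$, since $\rho(z)/\sqrt z\to\infty$ as $z\to0$, uniformly in $K$. The left side is always nonnegative and has expectation $\mathbb E_kR_I(\pi_k)$. It follows that $\mathbb E_kR_I(\pi_k)\ge\theta m\rho(z)/32$. $\square$

## G TECHNICAL INEQUALITIES

For Lemma 3, see Boucheron et al. (2013). For Lemmas 4 to 6, see Lattimore & Szepesvári (2020).

**Lemma 3 (Bernstein).** *Let $X_1,\dots,X_m$ be i.i.d. with $|X_1|\le B$. For every $y>0$, with probability at least $1-2e^{-y}$,*

$$\Big|\frac1m\sum_sX_s-\mathbb EX_1\Big|\le\sqrt{\frac{2y\,\mathbb EX_1^2}m}+\frac{2By}m.$$

**Lemma 4 (Ville).** *A nonnegative supermartingale with initial value at most $1$ ever exceeds $1/\delta$ with probability at most $\delta$.*

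**Lemma 5 (Exponential weights).** *Let $y_t:\mathcal A\to[0,\infty)$ and $Q_t(a)\propto\exp(-\eta\sum_{s<t}y_s(a))$. For every $a\in\mathcal A$,*

$$\sum_t\big(\langle Q_t,y_t\rangle-y_t(a)\big)\le\frac{\log|\mathcal A|}\eta+\frac\eta2\sum_t\langle Q_t,y_t^2\rangle.$$

**Lemma 6 (Bretagnolle–Huber).** *For probability measures $\mathbb P,\mathbb Q$ and any event $\mathcal G$,*

$$\mathbb P(\mathcal G)+\mathbb Q(\mathcal G^c)\ge\tfrac12\exp\big(-D_{\rm KL}(\mathbb P\,\|\,\mathbb Q)\big).$$
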